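\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Non-Diagonalizable Hyperbolic Equations]{Parameter Estimation in Non-Diagonalizable Stochastic Hyperbolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
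Several parameters of a linear stochastic hyperbolic equation are estimated from the first $N$ spatial Fourier coefficients of one trajectory on a fixed time interval. The operators in the equation need not commute. The exact maximum likelihood estimator of a parameter is shown to be strongly consistent, asymptotically normal, and efficient as $N\to\infty$ whenever the order of the corresponding operator reaches an explicit threshold. Below the threshold, no estimator is consistent.
\end{abstract}

\maketitle

\section{Introduction}

The Fourier coefficients of the solution of the equation
$$
u_{tt}=\theta_1u_{xx}-\theta_2u_t+\dot W
$$
on the circle are independent random oscillators, and the likelihood of the first $N$ of them is explicit. For the equation
$$
u_{tt}=\theta_1\big(c(x)u_x\big)_x-\theta_2g(x)u_t+\dot W,
$$
which describes an inhomogeneous medium, this is no longer so. The observed coefficients exchange energy with the unobserved ones and do not satisfy a closed system of equations.

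More generally, let $\dot W$ be space-time white noise over a Hilbert space $H$, and consider
\begin{equation}\label{eq}
\ddot u+\B(\theta)\dot u+\A(\theta)u=\dot W,\quad 0<t\le T,\qquad u(0)=\dot u(0)=0,
\end{equation}
$$
\A(\theta)=\A_0+\sum_{i=1}^q\theta_i\A_i,\qquad
\B(\theta)=\B_0+\sum_{i=q+1}^p\theta_i\B_i .
$$
The unknown $\theta$ lies in a product $\Theta\subset\R^p$ of compact intervals of positive length. The observations are $u_k(t)=(u(t),h_k)$, $k\le N$, $t\le T$, where $\{h_k\}$ is an orthonormal basis in $H$. We denote by $\hat\theta_N$ a maximizer over $\Theta$ of the exact likelihood of these observations. Our goals are
\begin{itemize}
\item to decide which of the parameters can be recovered as $N\to\infty$, without assuming that the operators have common eigenfunctions;
\item to find the asymptotic distribution of $\hat\theta_N$ for these parameters.
\end{itemize}

The spectral approach originates with Huebner, Khasminskii and Rozovskii \cite{HKR} and Huebner and Rozovskii \cite{HR}; see the survey \cite{Cia}. For parabolic equations on compact manifolds, commutativity was removed by Lototsky and Rozovskii \cite{LR1,LR2} and Lototsky \cite{Lot}, who studied explicit estimators modeled on the diagonalizable case.

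The work closest to ours is by Liu and Lototsky \cite{LL,LL2}. They treat diagonalizable hyperbolic equations with two parameters and give order conditions for consistency and asymptotic normality \cite[Theorem 1.1]{LL}. Later papers on hyperbolic equations use other kinds of data. Ziebell \cite{Z} estimates a variable speed in the undamped wave equation from local measurements. Tiepner and Ziebell \cite{TZ} use multiple local measurements when all the operators are powers of the Laplacian. Tiepner, Trabs and Ziebell \cite{TTZ} consider discrete observations.

For pseudo-differential operators our result reads as follows.

\begin{theorem}\label{th:intro}
Let $h_k$ be the eigenfunctions of the Laplacian on a smooth compact $d$-dimensional Riemannian manifold without boundary, and let $\A_i,\B_i$ be real scalar classical pseudo-differential operators. Let $a>0$ be the largest order of the $\A_i$, and let $b$ be the largest of $0$ and the orders of the $\B_i$. Assume that
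\begin{itemize}
\item for every $\theta\in\Theta$, the symbol of order $a$ of $\A(\theta)$ has positive real part, and $\A(\theta)-\A(\theta)^*$ has order at most $(a+b)/2$;
\item if $b>0$, the symbol of order $b$ of $\B(\theta)$ has positive real part for every $\theta\in\Theta$;
\item the principal symbols of those $\A_i$, $i\ge1$, that have the same order are linearly independent, and likewise for the $\B_i$, $i>q$.
\end{itemize}
Associate with the parameter $\theta_i$ the condition
\begin{equation}\label{order}
\begin{aligned}
\mathrm{order}(\A_i)&\ge\frac{\max(a,b)+b-d}{2}&&\text{if } i\le q,\\
\mathrm{order}(\B_i)&\ge\frac{b-d}{2}&&\text{if } i>q.
\end{aligned}
\end{equation}
\begin{enumerate}
\item If \eqref{order} holds, then $\hat\theta_{i,N}$ is strongly consistent. For $\theta$ in the interior of $\Theta$, the estimators of all such parameters are jointly asymptotically normal, with convergence of all moments, and asymptotically efficient. The error is of order $N^{-\varepsilon/d}$ if the left side of \eqref{order} exceeds the right side by $\varepsilon>0$, and of order $(\ln N)^{-1/2}$ in the case of equality.
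\item If \eqref{order} fails, then no estimator of $\theta_i$ is consistent, even when the other parameters are known.
\end{enumerate}
\end{theorem}

We deduce this from an abstract result, Theorem \ref{th:main}, which also covers the diagonalizable equations of \cite[Theorem 1.1]{LL}, both on manifolds and in domains. For $b\le a$, conditions \eqref{order} are those of \cite{LL}. For $b>a$, the first condition in the preprint \cite{LL} has to be corrected even in the diagonalizable case; see the end of Section \ref{sec:ML}. In a bounded domain, Theorem \ref{th:main} allows coefficients that vary in the interior and are constant near the boundary. We do not treat general coefficients that vary up to the boundary.

The main new step is a Bernstein-type inequality (Proposition \ref{prop:bern}). It shows that a linear functional of $u_1,\dots,u_N$, however fast it oscillates in time, depends mostly on spatial frequencies of the noise of order at most $N^{1/d}$. This gives sharp bounds on the derivatives of the likelihood without solving a filtering problem.

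Several other ingredients are borrowed. Covariance operators on $L_2((0,T);H)$ and the perturbation identity for solution operators were used by Pasemann and Rei\ss\ \cite{PR} to obtain lower bounds without commutativity. The link between information and equipartition of energy appears in \cite{Z}. To localize the estimator, we combine tests, in the manner of Le Cam \cite{LC}, with the device of Ibragimov and Khasminskii \cite{IK} of estimating the regularity of a root of the likelihood ratio.

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ or on $\theta\in\Theta$, and $x\bowtie y$ means $cy\le x\le Cy$. We write $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $\|\xi\|_{L_\nu}=(\E|\xi|^\nu)^{1/\nu}$. The law of the solution is $\PP_\theta$, and $\F_N$ is the $\sigma$-algebra generated by $u_1,\dots,u_N$.

\section{Hyperbolic Equations with Non-Commuting Operators}\label{sec:Sol}

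We work with the following objects:
\begin{enumerate}
\item a real Hilbert space $H$ with an orthonormal basis $\{h_k\}$, and the projection $\Pi_N$ on the span $H_N$ of $h_1,\dots,h_N$;
\item an operator $\Lambda$ with $\Lambda h_k=\lambda_kh_k$, where $1\le\lambda_1\le\lambda_2\le\cdots$ and $\lambda_k\bowtie k^{1/d}$;
\item the spaces $H^s$, $s\in\R$, with norms $\|f\|_s=\|\Lambda^sf\|_H$, and their intersection $H^\infty$;
\item the spaces $\HH^s=L_2((0,T);H^s)$ with norms $\tn{\cdot}_s$, and also $\HH=\HH^0$ and $\HH_N=L_2((0,T);H_N)$.
\end{enumerate}
Put $\ad P=[\Lambda^2,P]$. A linear operator $P$ on $H^\infty$ has {\tt order at most} $m$ if $\ad^nP$ is bounded from $H^{s+m+n}$ to $H^s$ for all $s\in\R$ and all integers $n\ge0$. This property passes to adjoints, and orders add under composition.

\begin{definition}\label{def:hyp}
Let $a>0$ and $b\ge0$. Equation \eqref{eq} is {\tt $(a,b)$-hyperbolic} if
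\begin{itemize}
\item[(H1)] the operators $\A_0,\B_0,\A_i,\B_i$ have orders at most $a,b,a_i,b_i$, respectively, where $a_i\le a$ and $b_i\le b$;
\item[(H2)] for all $\theta\in\Theta$ and $f\in H^\infty$,
$$
(\A(\theta)f,f)\ge c\|f\|_{a/2}^2-C\|f\|_0^2,\qquad
(\B(\theta)f,f)\ge c\|f\|_{b/2}^2-C\|f\|_0^2;
$$
\item[(H3)] for all $\theta\in\Theta$, the operator $\A(\theta)-\A(\theta)^*$ has order at most $(a+b)/2$ and, if $b>0$, the commutator $[\A(\theta)+\A(\theta)^*,\B(\theta)]$ has order at most $a+b-1$.
\end{itemize}
\end{definition}

The operators in (H3) are polynomials in $\theta$, so the corresponding bounds are uniform on $\Theta$. Here are three classes of examples.

\emph{Diagonalizable equations.} A diagonal operator with eigenvalues $O(k^{m/d})$ has order at most $m$, and (H3) is trivial for such operators. Hence the equations in \cite[Theorem 1.1]{LL} satisfy the definition with $\lambda_k=k^{1/d}$.

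\emph{Manifolds.} In the setting of Theorem \ref{th:intro}, take $\Lambda=(1-\Delta)^{1/2}$. The commutator of scalar pseudo-differential operators of orders $m$ and $m'$ has order $m+m'-1$. This gives (H1) and (H3), while (H2) is G\aa rding's inequality.

\emph{Domains.} In a smooth bounded domain, take $\Lambda=(1-\Delta)^{1/2}$ with the Dirichlet condition. Let each $\A_i,\B_i$ be a polynomial in $\Delta$ plus a differential operator with smooth compactly supported coefficients. An operator of the latter kind and of order $m$ maps $H^{s+m}$ to $H^s$. This follows from elliptic regularity for even $s\ge0$, and then from duality and interpolation for all $s$. All commutators are again of this kind, so (H1) and the second part of (H3) hold. For instance, both $\A(\theta)$ and $\B(\theta)$ can be symmetric second-order elliptic operators equal to positive multiples of $-\Delta$ near the boundary.

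For the rest of the paper the equation is $(a,b)$-hyperbolic, and
$$
\sigma=\frac{\max(a,b)+b}{2}.
$$
We often omit $\theta$ from the notation. The first lemma says that operators of finite order are nearly banded.

\begin{lemma}\label{lem:band}
If $P$ has order at most $m$, then, for every $\nu>0$, $\lambda\ge1$, and $0\le\mu\le2\lambda$,
$$
\big\|1_{[\mu+\sqrt\lambda,\infty)}(\Lambda)\,P\,1_{[0,\mu]}(\Lambda)\big\|_\HS\le C_\nu\lambda^{-\nu}.
$$
\end{lemma}

\begin{proof}
We have $(\lambda_l^2-\lambda_k^2)^n(Ph_k,h_l)=((\ad^nP)h_k,h_l)$, so that
$$
|(Ph_k,h_l)|\le C_n\lambda_k^m|\lambda_l-\lambda_k|^{-n}.
$$
If $\lambda_k\le\mu$ and $\lambda_l\ge\mu+\sqrt\lambda$, then $\lambda_l-\lambda_k\ge c(\lambda+\lambda_l)^{1/2}$. Take $n$ large and sum the squares.
\end{proof}

Write $\A=\A_++\A_-$, where $\A_+=\frac12(\A+\A^*)+C$ and $C$ is so large that $(\A_+f,f)\ge c\|f\|^2_{a/2}$. Then $\A_-$ has order at most $(a+b)/2$. Moreover,
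\begin{equation}\label{scale}
\|\A_+^{s/a}f\|_0\bowtie\|f\|_s,\qquad s\in\R.
\end{equation}
Indeed, $\A_+:H^{s+a/2}\to H^{s-a/2}$ is invertible for $s=0$ by the Lax--Milgram lemma. For even $s>0$ it is injective, and it is Fredholm of index zero because $\Lambda^s\A_+\Lambda^{-s}-\A_+$ has order at most $a-1$. By duality and interpolation it is invertible for all $s$, uniformly on the compact set $\Theta$. Thus $\A_+$ is self-adjoint with domain $H^a$, and \eqref{scale} holds for $s\in a\mathbb Z$. Interpolation gives the remaining $s$.

Put
$$
L=\partial_t^2+\B\partial_t+\A,\qquad L'=\partial_t^2+\B^*\partial_t+\A^*.
$$
Let $S(t)\phi$ be the solution of $Ly=0$ with $y(0)=0$, $\dot y(0)=\phi$. Then $Rf(t)=\int_0^tS(t-r)f(r)dr$ solves $Ly=f$ with zero initial conditions. Define $S'$ and $R'$ from $L'$ in the same way.

\begin{proposition}\label{prop:energy}
For every $s\in\R$, the Cauchy problem for $L$ has a unique solution whenever the right side of \eqref{energy} is finite, and
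\begin{multline}\label{energy}
\sup_{t\le T}\big(\|y(t)\|_{s+a/2}+\|\dot y(t)\|_s\big)+\tn{\dot y}_{s+b/2}\\
\le C_s\big(\|y(0)\|_{s+a/2}+\|\dot y(0)\|_s+\tn{Ly}_{s-b/2}\big).
\end{multline}
Furthermore,
\begin{equation}\label{S}
\tn{S\phi}_{s+\sigma}+\tn{\dot S\phi}_{s+b/2}\le C_s\|\phi\|_s.
\end{equation}
The same is true for $L'$ and $S'$, and $S'(t)=S(t)^*$.
\end{proposition}

\begin{proof}
For $s=0$, use
$$
\frac12\frac d{dt}\big(\|\dot y\|_0^2+(\A_+y,y)\big)+(\B\dot y,\dot y)=(Ly-\A_-y,\dot y).
$$
The right side is at most $C(\|Ly\|_{-b/2}+\|y\|_{a/2})\|\dot y\|_{b/2}$, so (H2) and Gronwall's inequality give \eqref{energy}.

For $s=na$, $n\in\mathbb Z$, apply this argument to $\A_+^ny$. Conjugation by $\A_+^n$ does not change the mapping properties of $\A_-$ and $\B$. If $b>0$, then by (H3) it changes $(\B f,f)$ by at most
$$
C\|f\|^2_{(b-1)/2}\le\epsilon\|f\|_{b/2}^2+C_\epsilon\|f\|_0^2 .
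$$
So (H2) persists; for $b=0$ this is trivial. The estimates also hold for the Galerkin approximations in the eigenbasis of $\A_+$, which gives existence. The estimate with a large negative $n$ gives uniqueness, and interpolation gives all real $s$.

The bound on $\dot S$ in \eqref{S} is part of \eqref{energy}. Next, $Z(t)=\int_0^tS(r)\phi\,dr$ satisfies $LZ=\phi$ with zero initial conditions. By \eqref{energy} with $s+b/2$ in place of $s$, we get $\tn{S\phi}_{s+b}\le C\|\phi\|_s$. Also, $y=Z-\A_+^{-1}\phi$ satisfies $Ly=-\A_-\A_+^{-1}\phi$. By \eqref{energy} with $s+a/2$ in place of $s$, we get $\tn{S\phi}_{s+(a+b)/2}\le C\|\phi\|_s$. This proves \eqref{S}.

The adjoint operators satisfy (H1)--(H3) as well. Finally, if $y=S\phi$ and $z=S'\psi$, then
$$
(\dot y(r)+\B y(r),z(t-r))+(y(r),\dot z(t-r))
$$
has zero derivative in $r$. Its values at $r=0$ and $r=t$ are $(\phi,S'(t)\psi)$ and $(S(t)\phi,\psi)$.
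\end{proof}

The next result replaces the explicit formulas for the variances of the Fourier coefficients.

\begin{theorem}\label{th:sol}
For sufficiently large $s$, equation \eqref{eq} has a unique solution with trajectories in $C^1([0,T];H^{-s})$. With $v=\dot u$,
$$
u(t)=\int_0^tS(t-r)dW(r),\qquad v(t)=\int_0^t\dot S(t-r)dW(r).
$$
For $\phi,\psi\in H^\infty$,
\begin{equation}\label{cov}
\E\int_0^T\big((u(t),\phi)+(v(t),\psi)\big)^2dt\bowtie\|\phi\|_{-\sigma}^2+\|\psi\|^2_{-b/2}.
\end{equation}
\end{theorem}

\begin{proof}
The process $W$ is continuous in $H^{-s}$ for $s>d/2$, and \eqref{eq} means that $L\int_0^tu\,dr=W$. Thus $u=\partial_tRW$, and integration by parts gives the formulas for $u$ and $v$.

By the It\^o isometry, the left side of \eqref{cov} is $\int_0^T(T-t)\|z(t)\|_0^2dt$, where $z=S'\phi+\dot S'\psi$. The upper bound follows from \eqref{S}.

For the lower bound, we take all norms in time over $(0,T/2)$. Put $\beta=\|\phi\|_{-\sigma}+\|\psi\|_{-b/2}$ and $\zeta=\tn z_0$. We know that $\zeta\le C\beta$, and we need $\beta\le C\zeta$. Fix $\chi\in C_c^\infty(0,T/2)$ with $\int\chi\,dt=1$. The function $Z(t)=\int_0^tz\,dr$ satisfies
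\begin{equation}\label{Z}
\dot z+\B^*z+\A^*Z=\phi,\qquad z(0)=\psi,\qquad \tn Z_0\le C\zeta.
\end{equation}

\emph{Case $b>a$.} Here $\sigma=b$. Integrating \eqref{Z} against $\chi$ gives $\|\phi\|_{-b}\le C\zeta$. Then \eqref{Z} gives $\tn{\dot z}_{-b}\le C\zeta$. Since $\big|\frac d{dt}\|z\|^2_{-b/2}\big|\le2\|\dot z\|_{-b}\|z\|_0$, we obtain $\|\psi\|_{-b/2}\le C\zeta$.

\emph{Case $b\le a$.} Put $y=Z-\A_+^{-1}\phi$, so that $\dot y=z$ and $L'y=-\A_-^*\A_+^{-1}\phi$. By \eqref{energy} with $s=-b/2$, both $\|y(t)\|_{(a-b)/2}$ and $\|Z(t)\|_{(a-b)/2}$ are at most $C\beta$. We have $\ddot y+\A_+y=g$, where $g=-\B^*z-\A_-^*Z$ satisfies
$$
\tn g_{-b}\le C\beta,\qquad \tn g_{-(a+b)/2}\le C\zeta .
$$
Write $\langle f,f'\rangle=(\A_+^{-b/a}f,f')$ and $e(t)=\langle z,z\rangle+\langle\A_+y,y\rangle$. Then $e(0)\bowtie\beta^2$ and $\dot e=2\langle g,z\rangle$, so $|e(t)-e(0)|\le C\beta\zeta$. Integration by parts gives
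$$
\int\chi e\,dt=\int\big(2\chi\langle z,z\rangle+\dot\chi\langle z,y\rangle+\chi\langle g,y\rangle\big)dt\le C\beta\zeta,
$$
where we used $|\langle g,y\rangle|\le C\|g\|_{-(a+b)/2}\|y\|_{(a-b)/2}$. Hence $\beta^2\le C\beta\zeta$.
\end{proof}

\section{Estimation of Parameters}\label{sec:Est}

Put $m_i=a_i-\sigma$ for $i\le q$ and $m_i=b_i-b/2$ for $i>q$, and define
$$
\Psi_{i,N}=\sum_{k=1}^N\lambda_k^{2m_i},\qquad \I=\{i:\ 2m_i\ge-d\}.
$$
Thus $i\in\I$ is the order condition \eqref{order}, and it is equivalent to $\Psi_{i,N}\to\infty$. More precisely, $\Psi_{i,N}\bowtie N^{1+2m_i/d}$ if $2m_i>-d$, and $\Psi_{i,N}\bowtie\ln(N+1)$ if $2m_i=-d$. We abbreviate
$$
\psi_i=\sqrt{\Psi_{i,N}},\qquad\rho_i=\max(1,\lambda_N^{m_i}),\qquad
\Phi_N=\mathrm{diag}(\psi_1,\dots,\psi_p),
$$
and $|x|_N=|\Phi_Nx|$. There is a $\delta\in(0,1)$ such that, for all $i$,
\begin{equation}\label{psi}
\psi_i\ge c,\qquad\Psi_{i,2N}\le C\Psi_{i,N},\qquad\rho_i\le C\psi_i^{1-\delta}.
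\end{equation}
In particular, $\epsilon_N=\max_{i\in\I}\rho_i/\psi_i\to0$. We regard $\R^\I$ as a coordinate subspace of $\R^p$ and write $x_\I$ for the projection of $x$ on it.

The following condition says that the orders $a_i,b_i$ are exact and that the operators do not cancel each other.

\begin{definition}\label{def:nd}
Equation \eqref{eq} is {\tt non-degenerate} if, for all large $N$ and all $x\in\R^\I$,
\begin{equation}\label{nd}
\sum_{k=1}^N\Big(\Big\|\sum_{i\le q}x_i\A_i^*h_k\Big\|_{-\sigma}^2
+\Big\|\sum_{i>q}x_i\B_i^*h_k\Big\|^2_{-b/2}\Big)\ge c|x|_N^2 .
\end{equation}
\end{definition}

For $q=1$, $p=2$, it suffices that $|(\A_1h_k,h_k)|\ge c\lambda_k^{a_1}$ and $|(\B_2h_k,h_k)|\ge c\lambda_k^{b_2}$ for large $k$, because $\|f\|_s\ge\lambda_k^s|(f,h_k)|$. This covers positive-definite elliptic operators, and in particular the setting of \cite[Theorem 1.1]{LL}.

Let $L_i=\A_i$ for $i\le q$ and $L_i=\B_i\partial_t$ for $i>q$, and put $K_i=L_iR$.

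\begin{lemma}\label{lem:K}
If $Dh_k=d_kh_k$, then, as operators on $\HH$,
\begin{align*}
\|K_iD\|_\op+\|K_i^*D\|_\op&\le C\sup_k|d_k|\lambda_k^{m_i},\\
\|K_iD\|^2_\HS+\|K_i^*D\|^2_\HS&\le C\sum_kd_k^2\lambda_k^{2m_i}.
\end{align*}
\end{lemma}

\begin{proof}
The operator $K_i$ is the convolution with $k_i(t)=\A_iS(t)$ or $k_i(t)=\B_i\dot S(t)$. After time reversal, $K_i^*$ is the convolution with $k_i(t)^*$. By \eqref{S} for $S$ and $S'$,
$$
\tn{k_i\phi}_0+\tn{k_i^*\phi}_0\le C\|\phi\|_{m_i}.
$$
Minkowski's inequality gives the first bound. The second follows from $\|K_iD\|_\HS^2\le T\sum_k\tn{k_iDh_k}_0^2$ and the same inequality for $K_i^*$.
\end{proof}

We now describe the likelihood. The $\sigma$-algebra $\F_N$ is generated by the Gaussian variables
$$
\int_0^T(f,dv)=\int_0^T(G^*f,dW),\qquad f\in\HH_N,
$$
where $G=\Pi_N\partial_t^2R:\HH\to\HH_N$, that is,
$$
Gg(t)=\Pi_Ng(t)+\int_0^t\Pi_N\ddot S(t-r)g(r)dr.
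$$
Their covariance operator is $\Sigma=GG^*$. The operator $G-\Pi_N$ is Hilbert--Schmidt. On $\HH_N$, $G$ is the identity plus a Volterra operator with bounded kernel, so $G$ is onto. Hence $\Sigma$ is invertible and $\Sigma-1$ is Hilbert--Schmidt.

Applying \eqref{energy} to difference quotients shows that $S(t)h_k$ and $S'(t)h_k$ are smooth functions of $(t,\theta)$ with values in $H^\infty$. Therefore $\Sigma(\theta)-1$ is smooth in the Hilbert--Schmidt norm. By Lemma \ref{lem:gauss}, the restrictions of the measures $\PP_\theta$ to $\F_N$ are equivalent, and there is a smooth log-likelihood $\ell_N(\theta)$. The {\tt maximum likelihood estimator} $\hat\theta_N$ is any measurable maximizer of $\ell_N$ on $\Theta$.

By the same lemma, the first two derivatives of $\ell_N$ are governed by
\begin{equation}\label{M}
M_i=\Sigma^{-1/2}(\partial_i\Sigma)\Sigma^{-1/2},\qquad
M_{ij}=\Sigma^{-1/2}(\partial_i\partial_j\Sigma)\Sigma^{-1/2},
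\end{equation}
where $\partial_i=\partial/\partial\theta_i$. The Fisher information is $F_{ij}=\frac12\tr(M_iM_j)$. To bound these operators we need the following property of the range of $G^*$.

\begin{proposition}\label{prop:bern}
For every $s\ge0$ there is a $C_s$ such that
$$
\tn{G^*f}_s\le C_s\lambda_N^s\,\tn{G^*f}_0
$$
for all $N\ge1$, $\theta\in\Theta$, and $f\in\HH_N$.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda_N$. Choose $C_0$, independent of $N$ and $\theta$, such that $\kappa=C_0\lambda^a$ is at least $2\|\A_+1_{[0,2\lambda]}(\Lambda)\|_\op$. Let $E=1_{[0,\kappa]}(\A_+)$ and $E^\perp=1-E$.

\emph{Step 1.} We show that, for every $r>0$,
\begin{equation}\label{leak}
\|E^\perp\Pi_N\phi\|_r\le C_r\|\phi\|_{-r}.
\end{equation}
Let $P_j=1_{[0,\lambda+j\sqrt\lambda]}(\Lambda)$. For $0\le j\le\sqrt\lambda$, Lemma \ref{lem:band} gives
\begin{align*}
\|E^\perp P_j\|_\op&\le\kappa^{-1}\|E^\perp\A_+P_j\|_\op\\
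&\le\kappa^{-1}\big(\|E^\perp P_{j+1}\|_\op\|\A_+P_j\|_\op+\|(1-P_{j+1})\A_+P_j\|_\op\big)\\
&\le\tfrac12\|E^\perp P_{j+1}\|_\op+C_\nu\lambda^{-\nu}.
\end{align*}
Iterating, we get $\|E^\perp\Pi_N\|_\op\le2^{-\sqrt\lambda}+2C_\nu\lambda^{-\nu}$ for every $\nu$. By \eqref{scale}, $E^\perp$ is uniformly bounded on $H^{2r}$. Therefore
$$
\|E^\perp\Pi_N\phi\|_r^2\le\|E^\perp\Pi_N\phi\|_0\|E^\perp\Pi_N\phi\|_{2r}
\le C_{r,\nu}\lambda^{4r-\nu}\|\phi\|_{-r}^2,
$$
and \eqref{leak} follows with $\nu=4r$.

\emph{Step 2.} For fixed $N$, the operator $G^*$ is bounded from $\HH_N$ to $\HH^s$. So we may assume that $f\in C_c^\infty((0,T);H_N)$. After time reversal, $G^*f$ becomes $z=\partial_t^2R'f=R'\ddot f$. The function $z$ is smooth, vanishes near $t=0$, and satisfies
$$
L'z=\Pi_NL'z .
$$
Since $E$ commutes with $\A_+$,
$$
L'E^\perp z=E^\perp\Pi_NL'z+[E,\B^*]\dot z+[E,\A_-^*]z.
$$
On functions that vanish near $t=0$, the operator $R'$ commutes with $\partial_t$. Hence
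\begin{equation}\label{five}
\begin{split}
E^\perp z={}&\partial_t^2R'E^\perp\Pi_Nz+\partial_tR'E^\perp\Pi_N\B^*z+R'E^\perp\Pi_N\A^*z\\
&+\partial_tR'[E,\B^*]z+R'[E,\A_-^*]z .
\end{split}
\end{equation}
By \eqref{energy},
\begin{equation}\label{R}
\tn{\partial_tR'g}_s\le C\tn g_{s-b},\qquad\tn{R'g}_s\le C\tn g_{s-(a+b)/2}.
\end{equation}
It follows that $\partial_t^2R'=1-\B^*\partial_tR'-\A^*R'$ is bounded from $\HH^{s+a}$ to $\HH^s$. By \eqref{leak} with a large $r$, each of the first three terms in \eqref{five} has $\HH^s$ norm at most $C\tn z_0$.

By \eqref{scale}, $E$ maps $H^r$ to $H^{r+s}$ with norm at most $C\lambda^s$ for every $r$. Thus $\tn{Ez}_s\le C\lambda^s\tn z_0$. For the same reason, if $P$ has order at most $m$, then
$$
\tn{[E,P]z}_{s-m}\le\tn{EPz}_{s-m}+\tn{PEz}_{s-m}\le C\lambda^s\tn z_0 .
$$
Together with \eqref{R}, this bounds the last two terms in \eqref{five} by $C\lambda^s\tn z_0$ in $\HH^s$.
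\end{proof}

\begin{proposition}\label{prop:M}
For all $i,j$,
\begin{equation}\label{Mb}
\|M_i\|_\op\le C\rho_i,\qquad\|M_i\|_\HS\le C\psi_i,\qquad\|M_{ij}\|_\HS\le C\rho_i\psi_j.
\end{equation}
Moreover,
\begin{align}
|\partial_kF_{ij}|&\le C\epsilon_N\psi_i\psi_j\psi_k&&\text{for } i,j\in\I \text{ and all } k,\label{F1}\\
\sup_\Theta|F_{ij}|&=o(\psi_i)&&\text{for } i\in\I,\ j\notin\I.\label{F2}
\end{align}
\end{proposition}

\begin{proof}
The identity $R(\theta')-R(\theta)=-R(\theta')\big(L(\theta')-L(\theta)\big)R(\theta)$ gives
$$
\partial_iG=-GK_i,\qquad\partial_i\partial_jG=G(K_iK_j+K_jK_i).
$$
These products are well defined because $G^*$ maps $\HH_N$ into every $\HH^s$.

Put $V=\Sigma^{-1/2}G$. Then $V^*$ is an isometry with the same range as $G^*$. Let $D=(1+\Lambda/\lambda_N)^{-s}$ with $s>\max_i|m_i|+d/2$. By Proposition \ref{prop:bern}, $\|D^{-1}V^*\|_\op\le C$. Also,
$$
\sum_k\lambda_k^{2m_i}(1+\lambda_k/\lambda_N)^{-2s}\le\Psi_{i,N}+CN\lambda_N^{2m_i}\le C\Psi_{i,N}.
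$$
Let $K_i^\sharp$ stand for either $K_i$ or $K_i^*$. Writing $K_i^\sharp V^*=(K_i^\sharp D)(D^{-1}V^*)$ and using Lemma \ref{lem:K}, we obtain
$$
\|K_i^\sharp V^*\|_\op\le C\rho_i,\qquad\|K_i^\sharp V^*\|_\HS\le C\psi_i .
$$
Now $M_i=-V(K_i+K_i^*)V^*$. Similarly, $M_{ij}$ is a sum of six terms, each of the form $(K_i^\sharp V^*)^*(K_j^\sharp V^*)$ or the adjoint of such an operator. This proves \eqref{Mb}. Then \eqref{F1} follows from
$$
2\partial_kF_{ij}=\tr\big(M_{ik}M_j+M_iM_{jk}-M_kM_iM_j-M_iM_kM_j\big).
$$

Let $j\notin\I$. By Lemma \ref{lem:K}, $K_j\Pi_n\to K_j$ in the Hilbert--Schmidt norm as $n\to\infty$, uniformly in $\theta$. Each $K_j\Pi_n$ is continuous in $\theta$, so the set $\{K_j(\theta):\theta\in\Theta\}$ is compact in that norm. We have $F_{ij}=-\tr(V^*M_iVK_j)$. For every operator $K$ of finite rank, \eqref{Mb} therefore gives
$$
|F_{ij}|\le C\rho_i\tr|K|+C\psi_i\|K_j-K\|_\HS .
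$$
Taking $K$ from an arbitrarily fine finite net proves \eqref{F2}.
\end{proof}

We can now show that the order condition is necessary.

\begin{proposition}\label{prop:nec}
If $\theta_\I=\theta'_\I$, then $\PP_\theta$ and $\PP_{\theta'}$ are equivalent. Consequently, for $i\notin\I$, no sequence of estimators of $\theta_i$ is consistent at two points that differ only in the $i$-th coordinate.
\end{proposition}

\begin{proof}
Here $|\theta'-\theta|_N$ is bounded in $N$. Integrate \eqref{score} along the segment from $\theta$ to $\theta'$, and apply \eqref{Mb} and \eqref{change}. This gives $\E_{\theta'}|\ell_N(\theta')-\ell_N(\theta)|\le C$. The $\PP_\theta$-martingale $Z_N=\exp(\ell_N(\theta')-\ell_N(\theta))$ thus satisfies $\sup_N\E_\theta Z_N|\ln Z_N|<\infty$. It is uniformly integrable, so $\PP_{\theta'}\ll\PP_\theta$. The converse follows by symmetry. Limits in probability under equivalent measures coincide, which gives the second claim.
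\end{proof}

\section{Analysis of Estimators: Least Squares}\label{sec:LS}

The estimator $\hat\theta_N$ has no closed form in general. In this section we construct an explicit estimator with the same rate, and also the tests needed to analyze $\hat\theta_N$. The idea is to keep only those equations of the system whose coupling with the unobserved coefficients is negligible. From now on the equation is non-degenerate.

For large $N$, let $N'$ be the largest index with $\lambda_{N'}\le\lambda_N-\sqrt{\lambda_N}$. Then $N'\bowtie N$. The following processes are computable from the observations:
\begin{gather*}
X_i=\Pi_{N'}L_i\Pi_Nu,\qquad X_x=\sum_ix_iX_i,\\
w^\vartheta(t)=\Pi_{N'}v(t)+\int_0^t\Pi_{N'}\big(\A(\vartheta)\Pi_Nu+\B(\vartheta)\Pi_Nv\big)dr,
\end{gather*}
where $x,\vartheta\in\R^p$. Define $\tilde\theta_N\in\R^\I$ by the linear system
\begin{equation}\label{LS}
\sum_{j\in\I}(X_i,X_j)_\HH\,\tilde\theta_{j,N}=-\int_0^T(X_i,dw^0),\qquad i\in\I,
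\end{equation}
and let $\Gamma_N$ be the matrix with entries $(X_i,X_j)_\HH/(\psi_i\psi_j)$, $i,j\in\I$.

\begin{theorem}\label{th:LS}
For every $\theta\in\Theta$, the eigenvalues of $\Gamma_N$ lie in a fixed interval $[c,C]$ with probability tending to one, and $\Gamma_N^{1/2}\Phi_N(\tilde\theta_N-\theta_\I)$ converges in distribution to a standard Gaussian vector in $\R^\I$.
\end{theorem}

\begin{proof}
Under $\PP_\theta$,
\begin{equation}\label{w}
dw^\vartheta=\Pi_{N'}dW-X_{\theta-\vartheta}\,dt-e_N\,dt,
\end{equation}
where $e_N=\Pi_{N'}\big(\A(\theta)(1-\Pi_N)u+\B(\theta)(1-\Pi_N)v\big)$. If $P$ has finite order, then \eqref{cov} and Lemma \ref{lem:band} give
$$
\E\tn{\Pi_{N'}P(1-\Pi_N)u}_0^2\le C\|(1-\Pi_N)P^*\Pi_{N'}\|_\HS^2\to0,
$$
and the same holds with $v$ in place of $u$. Thus $\E\tn{e_N}_0^2\to0$.

Next, $X_i=\K_i\dot W$ with $\K_i=\Pi_{N'}L_i\Pi_NR$, and the same estimate shows that $\|\K_i-\Pi_{N'}K_i\|_\HS\to0$. Both limits are uniform in $\theta$. By Lemma \ref{lem:K}, $\|\K_i\|_\op\le C\rho_i$ and $\|\K_i\|_\HS\le C\psi_i$. Hence \eqref{chaos} gives, for every $\nu$,
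\begin{gather}
\big\|\tn{e_N}_0\big\|_{L_\nu}\to0,\qquad\big\|\tn{X_x}_0\big\|_{L_\nu}\le C_\nu|x|_N,\label{X1}\\
\big\|(X_i,X_j)_\HH-\E(X_i,X_j)_\HH\big\|_{L_\nu}\le C_\nu\|\K_i^*\K_j\|_\HS\le C_\nu\rho_i\psi_j .\label{X2}
\end{gather}
By \eqref{cov}, the quantity $\|\Pi_{N'}\sum_ix_iK_i\|_\HS^2$ is comparable with the left side of \eqref{nd}, with $N'$ in place of $N$. So, for large $N$,
\begin{equation}\label{X3}
\E\tn{X_x}_0^2\ge c|x|_N^2,\qquad x\in\R^\I .
\end{equation}
Therefore $\Gamma_N-\E\Gamma_N\to0$ in probability and $c\le\E\Gamma_N\le C$. This proves the first claim.

By \eqref{LS} and \eqref{w}, the $i$-th component of $\Gamma_N\Phi_N(\tilde\theta_N-\theta_\I)$ is
$$
-\frac1{\psi_i}\int_0^T(X_i,dW)+\frac{(X_i,e_N)_\HH}{\psi_i}
+\sum_{j\notin\I}\theta_j\frac{(X_i,X_j)_\HH}{\psi_i}.
$$
The second term tends to zero by \eqref{X1}. In the third term, the fluctuation tends to zero by \eqref{X2}. The mean $\tr(\K_i^*\K_j)/\psi_i$ tends to zero as in the proof of \eqref{F2}, since $\K_j\to K_j$ in the Hilbert--Schmidt norm. The first terms form a continuous martingale with bracket $\Gamma_N$ at time $T$. It remains to apply Lemma \ref{lem:clt}(2) along subsequences on which $\E\Gamma_N$ converges.
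\end{proof}

\begin{lemma}\label{lem:test}
Let $\theta,\theta'\in\Theta$ and $r=|\theta'-\theta|_N>0$. There is an event $\Omega_0\in\F_N$ such that, for every $\nu>0$,
$$
\PP_\theta(\Omega_0^c)+\sup_{\vartheta\in\Theta,\ |\vartheta-\theta'|_N\le1}\PP_\vartheta(\Omega_0)\le C_\nu r^{-\nu}.
$$
\end{lemma}

\begin{proof}
We may assume that $r$ is large. Then $N$ is large too, because $\Theta$ is bounded. Put $x=(\theta'-\theta)_\I$. Since $\psi_j\le C$ for $j\notin\I$, we have $r/2\le|x|_N\le r$, and $|\vartheta-\theta-x|_N\le C$ whenever $|\vartheta-\theta'|_N\le1$. Define
$$
\tau=\int_0^T(X_x,dw^\theta),\qquad\Omega_0=\{|\tau|\le r^{3/2}\}.
$$
By \eqref{w}, \eqref{X1}, and the Burkholder--Davis--Gundy inequality,
$$
\|\tau\|_{L_\nu(\PP_\theta)}\le C_\nu r,\qquad
\big\|\tau+\tn{X_x}_0^2\big\|_{L_\nu(\PP_\vartheta)}\le C_\nu r.
$$
The first bound gives $\PP_\theta(\Omega_0^c)\le C_\nu r^{-\nu/2}$.

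Since $|x_i|\le C$, \eqref{psi} implies $|x_i|\rho_i\le C(|x_i|\psi_i)^{1-\delta}\le Cr^{1-\delta}$. With \eqref{X2}, the second bound becomes
$$
\big\|\tau+\E_\vartheta\tn{X_x}_0^2\big\|_{L_\nu(\PP_\vartheta)}\le C_\nu r^{2-\delta}.
$$
By \eqref{X3}, $\E_\vartheta\tn{X_x}_0^2\ge cr^2$. Hence $\PP_\vartheta(\Omega_0)\le C_\nu r^{-\delta\nu}$. As $\nu$ is arbitrary, the lemma follows.
\end{proof}

\section{Analysis of Estimators: Maximum Likelihood}\label{sec:ML}

Let $J_N(\theta)$ be the matrix with entries $F_{ij}(\theta)/(\psi_i\psi_j)$, $i,j\in\I$, and let $\xi$ be a standard Gaussian vector in $\R^\I$.

\begin{theorem}\label{th:main}
Assume that equation \eqref{eq} is $(a,b)$-hyperbolic and non-degenerate.
\begin{enumerate}
\item For every $\theta\in\Theta$ and $i\in\I$, $\hat\theta_{i,N}\to\theta_i$ with probability one. Moreover, $\E_\theta|\hat\theta_N-\theta|_N^\nu\le C_\nu$ for every $\nu>0$.
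\item If $\theta$ is an interior point of $\Theta$, then $c\le J_N(\theta)\le C$ for large $N$, and
\begin{equation}\label{AN}
J_N(\theta)^{1/2}\Phi_N(\hat\theta_N-\theta)_\I\to\xi
\end{equation}
in distribution, with convergence of all moments.
\item If $\theta$ is an interior point, then, for every $\nu>0$ and all $\F_N$-measurable estimators $\theta_N^*$,
$$
\lim_{r\to\infty}\liminf_{N\to\infty}\sup_{\substack{\vartheta\in\Theta\\|\vartheta-\theta|_N\le r}}
\E_\vartheta\big|J_N(\theta)^{1/2}\Phi_N(\theta_N^*-\vartheta)_\I\big|^\nu\ge\E|\xi|^\nu,
$$
with equality for $\theta_N^*=\hat\theta_N$.
\item The measures $\PP_\theta$ and $\PP_{\theta'}$ are equivalent if $\theta_\I=\theta'_\I$, and singular otherwise. For $i\notin\I$, no estimator of $\theta_i$ is consistent.
\end{enumerate}
\end{theorem}

Note that the likelihood is maximized over all $p$ coordinates. By (2) and (3), those that cannot be estimated cause no asymptotic loss in the estimation of the others.

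\begin{proof}
\emph{Step 1: localization.} We prove that, for all $n\ge1$, $r\ge1$, and $\nu>0$,
\begin{equation}\label{tail}
\PP_\theta\Big(\max_{n\le N\le2n}|\hat\theta_N-\theta|_n>r\Big)\le C_\nu r^{-\nu}.
\end{equation}
Partition $\Theta$ into congruent boxes which, in the coordinates $\Phi_n\vartheta$, have diameter at most $1$ and sides at least $c$. Fix a box $U$, and let $r_U$ be the $|\cdot|_n$-distance from its center to $\theta$. Assume $r_U\ge1$. Put $Z_N(\vartheta)=\exp(\ell_N(\vartheta)-\ell_N(\theta))$ and
$$
\alpha_N=\frac1{|U|}\int_UZ_N\,d\vartheta,\qquad
\beta_N=\frac1{|U|}\int_UZ_N\big(1+|\Phi_n^{-1}\nabla\ell_N|^{2p}\big)d\vartheta .
$$
On a box in $\R^p$ with sides in $[c,1]$ we have the Gagliardo--Nirenberg inequality $\sup|f|^2\le C\|f\|_{L_{2p}}\|f\|_{W^1_{2p}}$. For $f=Z_N^{1/(2p)}$ it gives $\sup_UZ_N^2\le C\alpha_N\beta_N$. Since $Z_N(\hat\theta_N)\ge1$,
\begin{equation}\label{ab}
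\hat\theta_N\in U\quad\text{implies}\quad\alpha_N\beta_N\ge c.
\end{equation}

Under $\PP_\theta$, the sequence $Z_N(\vartheta)$ is a martingale in $N$. For each $N$, the expectation $\E_\theta|\nabla Z_N(\vartheta)|=\E_\vartheta|\nabla\ell_N(\vartheta)|$ is bounded in $\vartheta$. By Fubini's theorem, $\nabla Z_N(\vartheta)$ is therefore a martingale for almost every $\vartheta$. The function $(z,y)\mapsto|y|^{2p}/z^{2p-1}$ is convex for $z>0$, so $\beta_N$ is a submartingale. By \eqref{score}, \eqref{chaos}, \eqref{Mb}, and \eqref{psi},
$$
\E_\theta\beta_{2n}=\frac1{|U|}\int_U\E_\vartheta\big(1+|\Phi_n^{-1}\nabla\ell_{2n}(\vartheta)|^{2p}\big)d\vartheta\le C.
$$
Let $\Omega_0\in\F_n$ be the event of Lemma \ref{lem:test}, with $\theta'$ the center of $U$, and put $\epsilon=C_\nu r_U^{-\nu}$. Then $1_{\Omega_0}\alpha_N$, $N\ge n$, is a martingale with mean $|U|^{-1}\int_U\PP_\vartheta(\Omega_0)d\vartheta\le\epsilon$. By \eqref{ab} and Doob's inequality, with $N$ ranging over $[n,2n]$,
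\begin{align*}
\PP_\theta(\hat\theta_N\in U\text{ for some }N)
&\le\PP_\theta(\Omega_0^c)+\PP_\theta\big(\max_N1_{\Omega_0}\alpha_N\ge c\sqrt\epsilon\big)\\
&\quad+\PP_\theta\big(\max_N\beta_N\ge1/\sqrt\epsilon\big)\le\epsilon+C\sqrt\epsilon .
\end{align*}
For $r\ge1$ there are at most $Cr^p$ boxes with $r_U\le r$. Since $\nu$ is arbitrary, summation over the boxes with $r_U\ge r-1$ proves \eqref{tail} for $r\ge2$, which suffices.

The moment bound in (1) follows from \eqref{tail}. For $i\in\I$ we have $\Psi_{i,n}\ge c\ln n$. Take $n=2^j$, $r=j^{1/4}$, and $\nu=8$ in \eqref{tail}. The Borel--Cantelli lemma then gives strong consistency. This proves (1) and, together with Proposition \ref{prop:nec}, also (4).

In the next three steps we allow the true value $\theta$ to depend on $N$, provided that its coordinates in $\I$ stay away from the ends of their intervals.

\emph{Step 2: the information matrix.} The upper bound on $J_N$ follows from \eqref{Mb}. By \eqref{F1},
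\begin{equation}\label{Jcont}
\|J_N(\vartheta)-J_N(\theta)\|_\op\le C\epsilon_N|\vartheta-\theta|_N .
\end{equation}
Let $x\in\R^\I$ be a unit vector and $\theta'=\theta+r\Phi_N^{-1}x$. Fix $r$ so large that the bound in Lemma \ref{lem:test} with $\nu=1$ is at most $1/2$. For large $N$ we have $\theta'\in\Theta$. With $\vartheta_t=\theta+t(\theta'-\theta)$,
\begin{align*}
\frac12\le\PP_\theta(\Omega_0)-\PP_{\theta'}(\Omega_0)
&\le\int_0^1\E_{\vartheta_t}\big|(\theta'-\theta)\cdot\nabla\ell_N(\vartheta_t)\big|dt\\
&\le r\big(x\cdot J_N(\theta)x+Cr\epsilon_N\big)^{1/2}.
\end{align*}
Hence $J_N(\theta)\ge c$ for large $N$.

\emph{Step 3: the score.} Let $\xi_N=\Phi_N^{-1}(\nabla\ell_N(\theta))_\I$. Its covariance matrix is $J_N(\theta)$. By \eqref{score} and \eqref{Mb}, for $x\in\R^\I$ we have $x\cdot\xi_N=Q_\theta(M)$ with $\|M\|_\op\le C\epsilon_N|x|$. Lemma \ref{lem:clt}(1) and Step 2 give
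\begin{equation}\label{xi}
J_N(\theta)^{-1/2}\xi_N\to\xi\quad\text{in distribution}.
\end{equation}

\emph{Step 4: linearization.} Fix $r\ge1$, and let $U_r$ be the set of $x\in[-r,r]^p$ such that $\vartheta=\theta+\Phi_N^{-1}x$ is in $\Theta$. This is a box that contains $0$ and has sides between $c$ and $2r$. Define $g:U_r\to\R^\I$ by
$$
g(x)=\Phi_N^{-1}(\nabla\ell_N(\vartheta))_\I-\xi_N+J_N(\theta)x_\I .
$$
By \eqref{hess}, for $i\in\I$ and every $j$,
$$
\psi_i\psi_j\frac{\partial g_i}{\partial x_j}
=\frac12Q_\vartheta\big(M_{ij}-M_iM_j-M_jM_i\big)-F_{ij}(\vartheta)+1_{\{j\in\I\}}F_{ij}(\theta),
$$
with the operators evaluated at $\vartheta$. By \eqref{Mb} and \eqref{change}, the first term has norm at most $C_r\rho_i\psi_j$ in $L_{2p}(\PP_\theta)$. The rest is $o(\psi_i\psi_j)$ uniformly on $U_r$, by \eqref{F1} if $j\in\I$ and by \eqref{F2} otherwise. Since $g(0)=0$, Morrey's inequality gives
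\begin{equation}\label{g}
\E_\theta\sup_{U_r}|g|^{2p}\le C_r\int_{U_r}\E_\theta|\nabla g|^{2p}dx\to0 .
\end{equation}

Let $\hat x=\Phi_N(\hat\theta_N-\theta)$. By \eqref{tail}, $\hat x\in U_r$ with probability at least $1-C/r$. On this event, and for large $N$, the coordinates of $\hat\theta_N$ in $\I$ are interior. Then $(\nabla\ell_N(\hat\theta_N))_\I=0$, that is,
$$
J_N(\theta)\hat x_\I=\xi_N+g(\hat x).
$$
Letting $N\to\infty$ and then $r\to\infty$, we obtain \eqref{AN} from \eqref{xi} and \eqref{g}. The moments converge by (1). This proves (2).

\emph{Step 5: efficiency.} Integration along segments and \eqref{g} give, uniformly over bounded sets of $x\in\R^\I$,
$$
\ell_N(\theta+\Phi_N^{-1}x)-\ell_N(\theta)=x\cdot\xi_N-\tfrac12x\cdot J_N(\theta)x+o_{\PP_\theta}(1).
$$
Put $x=J_N(\theta)^{-1/2}h$. By \eqref{xi}, Lemma \ref{lem:clt}(3) applies and gives the inequality in (3). We proved \eqref{AN}, with moments, along every sequence of true values $\vartheta_N$ such that $|\vartheta_N-\theta|_N\le r$. Together with \eqref{Jcont}, this gives equality for $\hat\theta_N$.
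\end{proof}

\begin{proof}[Proof of Theorem \ref{th:intro}]
Hyperbolicity was checked in Section \ref{sec:Sol}, so only \eqref{nd} remains. We use Weyl's law, $\lambda_k/k^{1/d}\to c$, and its local form \cite[Section 29.1]{Hor}: if $P$ is a classical operator of order zero, then $N^{-1}\sum_{k\le N}(Ph_k,h_k)$ converges to the average of the principal symbol of $P$ over the unit cosphere bundle.

Let $s_i$ be the principal symbol of $\A_i$ on that bundle, and put $\gamma_i=1+2m_i/d$. For $i,j\in\I$ with $i,j\le q$,
$$
(\A_i^*h_k,\A_j^*h_k)_{H^{-\sigma}}=\lambda_k^{m_i+m_j}(P_{ij}h_k,h_k),
$$
where $P_{ij}=\Lambda^{-m_j}\A_j\Lambda^{-2\sigma}\A_i^*\Lambda^{-m_i}$ has order zero and principal symbol $s_j\bar s_i$. Summation by parts gives
$$
\frac1{\psi_i\psi_j}\sum_{k\le N}(\A_i^*h_k,\A_j^*h_k)_{H^{-\sigma}}
\to\frac{2\sqrt{\gamma_i\gamma_j}}{\gamma_i+\gamma_j}\ \mathrm{average}(s_j\bar s_i),
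$$
where the fraction means $1$ if $\gamma_i=\gamma_j=0$.

This fraction is the inner product of $e_{\gamma_i}$ and $e_{\gamma_j}$ in $L_2(0,1)\oplus\R$, where $e_\gamma=(\sqrt\gamma\,t^{(\gamma-1)/2},0)$ for $\gamma>0$ and $e_0=(0,1)$. So the limit is the Gram matrix of the vectors $e_{\gamma_i}\otimes s_i$. The vectors $e_\gamma$ with distinct $\gamma$ are linearly independent, and so are the symbols $s_i$ with a common $\gamma_i$. Hence the limit is positive-definite. The same argument applies to the $\B_i$, with $b/2$ in place of $\sigma$. This proves \eqref{nd}, and Theorem \ref{th:main} applies.
\end{proof}

As an illustration, write $D_f=-\mathrm{div}(f\nabla\,\cdot\,)$ on a manifold. Let $f,g$ be smooth positive functions. Let $\chi\ge0$ be smooth and not identically zero; its support can be arbitrarily small. With $\theta_1,\theta_2>0$, consider
\begin{align}
&u_{tt}+\theta_2\chi u_t+(D_f+\theta_1D_\chi)u=\dot W,\label{ex1}\\
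&u_{tt}+(D_g+\theta_2\chi)u_t+\theta_1D_fu=\dot W,\label{ex2}\\
&u_{tt}+\theta_2D_g^2u_t+\theta_1D_fu=\dot W.\label{ex3}
\end{align}
The table gives the order of the information and, where there is a restriction, the dimensions in which the parameter can be estimated.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c c c c}
\hline
&Eq. \eqref{ex1}&Eq. \eqref{ex2}&Eq. \eqref{ex3}\\
\hline\hline
$\Psi_{1,N}$&$N^{1+2/d}$&$N$&$\sum_{k\le N}k^{-4/d}$, $d\ge4$\\
\hline
$\Psi_{2,N}$&$N$&$\sum_{k\le N}k^{-2/d}$, $d\ge2$&$N^{1+4/d}$\\
\hline
\end{tabular}
\end{center}

Equation \eqref{ex3} shows why $\max(a,b)$ appears in \eqref{order}. For $f=g=1$, \cite[Theorem 1.1]{LL} asserts consistency for $\theta_1$ when $d\ge2$. However, if $-\Delta h_k=\mu_kh_k$ and $k$ is large, the $k$-th oscillator is overdamped, and its fundamental solution lies between $0$ and $(\theta_2^2\mu_k^4-4\theta_1\mu_k)^{-1/2}$. Hence $\E u_k^2(t)\le C\mu_k^{-4}$. The stationary variance, of order $\mu_k^{-3}$, is not approached by time $T$. The total information about $\theta_1$ is thus at most $C\sum_kk^{-4/d}$, which is finite for $d=2$ and $d=3$.

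\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

We collect the probabilistic facts used above; see \cite{Bog} for background. Let $\eta$ be a centered cylindrical Gaussian element with identity covariance on a separable Hilbert space. For a symmetric Hilbert--Schmidt operator $M$ with eigenvalues $\mu_k$ and eigenvectors $e_k$, put $Q(M)=\sum_k\mu_k(\eta(e_k)^2-1)$. The map $Q$ is linear, and
\begin{equation}\label{chaos}
\E\,Q(M)Q(M')=2\tr(MM'),\qquad\|Q(M)\|_{L_\nu}\le C_\nu\|M\|_\HS .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $Y$ be centered cylindrical Gaussian with invertible covariance $\Sigma(\theta)$, $\theta\in\Theta$, where $\Sigma(\theta)-1$ is a smooth function with values in the Hilbert--Schmidt operators. Then the laws of $Y$ are equivalent, and the log-likelihood $\ell$ has a smooth version. Define $M_i,M_{ij}$ by \eqref{M}, and let $Q_\theta$ be the map $Q$ for $\eta=\Sigma(\theta)^{-1/2}Y$. Then
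\begin{align}
\partial_i\ell(\theta)&=\tfrac12Q_\theta(M_i),\label{score}\\
\partial_i\partial_j\ell(\theta)&=\tfrac12Q_\theta(M_{ij}-M_iM_j-M_jM_i)-\tfrac12\tr(M_iM_j).\label{hess}
\end{align}
If $\|\sum_i(\theta_i-\vartheta_i)M_i\|_\HS\le r$ at all points of the segment between $\vartheta$ and $\theta$, then
\begin{equation}\label{change}
\|Q_\vartheta(M)\|_{L_\nu(\PP_\theta)}\le C_\nu e^r\|M\|_\HS,
\end{equation}
where $C_\nu$ depends only on $\nu\ge1$.
\end{lemma}

\begin{proof}
By the Feldman--H\'ajek theorem, the law of $Y$ is equivalent to the law with identity covariance. The logarithm of the density is
$$
\ell=\tfrac12Q(1-\Sigma^{-1})+\tfrac12\tr(1-\Sigma^{-1}-\ln\Sigma),
$$
with $Q$ computed from $Y$. This expression is smooth in $\theta$ in the mean-square sense, so it has a smooth version by the Sobolev embedding theorem. In finite dimensions, \eqref{score} and \eqref{hess} follow by differentiating $-\frac12(\Sigma^{-1}Y,Y)-\frac12\ln\det\Sigma$. The general case follows by projection on increasing finite-dimensional subspaces, since the compressions of $\Sigma-1$ and of its derivatives converge in the Hilbert--Schmidt norm.

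For \eqref{change}, let $\vartheta_t=\vartheta+t(\theta-\vartheta)$, $O_t=\Sigma(\vartheta)^{-1/2}\Sigma(\vartheta_t)^{1/2}$, and $\Delta_t=O_tO_t^*-1$. Then
$$
\dot\Delta_t=O_t\sum_i(\theta_i-\vartheta_i)M_i(\vartheta_t)\,O_t^*,\qquad
\|\dot\Delta_t\|_\HS\le r(1+\|\Delta_t\|_\HS).
$$
Hence $\|O_1\|_\op^2\le1+\|\Delta_1\|_\HS\le e^r$. Now apply \eqref{chaos} to the identity $Q_\vartheta(M)=Q_\theta(O_1^*MO_1)+\tr(M\Delta_1)$.
\end{proof}

\begin{lemma}\label{lem:clt}
\begin{enumerate}
\item If $2\|M_n\|_\HS^2\to1$ and $\|M_n\|_\op\to0$, then $Q(M_n)$ converges in distribution to a standard Gaussian variable.
\item Suppose that the brackets at time $T$ of a sequence of continuous square-integrable vector martingales, starting at zero, converge in probability to a non-random matrix $\Gamma$. Then their values at time $T$ converge in distribution to $\mathcal N(0,\Gamma)$.
\item Let $\xi$ be a standard Gaussian vector in $\R^k$. Suppose that, for every $h\in\R^k$,
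$$
\ln\frac{d\PP_{n,h}}{d\PP_{n,0}}=h\cdot\zeta_n-\frac{|h|^2}2+o_{\PP_{n,0}}(1),
$$
where $\zeta_n\to\xi$ in distribution under $\PP_{n,0}$. Then, for all estimators $h_n^*$ and all $\nu>0$,
$$
\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{|h|\le r}\E_{n,h}|h_n^*-h|^\nu\ge\E|\xi|^\nu .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Lyapunov's theorem, because $\sum_k\mu_k^4\le\|M_n\|_\op^2\|M_n\|_\HS^2$. Part (2) is the martingale central limit theorem \cite[Section 5.5]{LSh}. Part (3) is H\'ajek's local asymptotic minimax theorem \cite[Section II.12]{IK}.
\end{proof}

\end{document}
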